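\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Fully bilinear generic and lifted comparisons through sign changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stojnic's fully bilinear comparison principle concerns a two-level free energy of a Gaussian process indexed by two finite sets of vectors. For every inverse temperature $\beta>0$ and every exponent $s\neq 0$, it says that this free energy is non-increasing along the interpolation from the decoupled process to the bilinear one. We give a short self-contained proof that takes no derivatives. Up to a small added noise, one step of the interpolation amounts to changing some signs, and the effect of each sign change is read off from a difference of two squares. The same argument gives the lifted comparison and, without smoothing, the bilinear forms of Slepian's max and Gordon's minmax principles. Recording the size of each change also gives the exact derivative formulas. Gaussian integration by parts is never used.
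\end{abstract}

\noindent{\bf Index Terms: Gaussian processes; comparison principles; lifting; submodularity.}

\section{Introduction}
\label{sec:intro}

This paper is about the proof of a comparison between two Gaussian processes. The classical results of this kind are Slepian's principle for maxima \cite{Slepian} and Gordon's for minmax values \cite{Gordon85,Gordon88}. Stojnic \cite{Stojnic} proved a positive temperature comparison which contains the bilinear forms of both as limits, together with a lifted version of it. A related principle appears in \cite{StojnicMax}, and further levels of lifting in \cite{StojnicFull}. The proof in \cite{Stojnic} differentiates along an interpolation, integrates four families of terms by parts, and collects the cancellations.

The shortest earlier route known to us does this calculation for a general test function. That is the usual proof of Kahane's inequality (\cite{Kahane}, \cite[Theorem 3.11]{LT}), from which the comparison follows once the signs of a covariance difference and of certain second derivatives are checked. See \cite{Chatterjee} for the calculation with a one-level free energy and \cite[Proposition 4.1]{Bosch} for a recent two-level version. Written in full, this route needs differentiation under the expectation, multivariate Gaussian integration by parts, and the second derivatives of the test function with bounds on their growth. Extrema must also be smoothed.

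Our proof of the comparison keeps the covariance computation and dispenses with all of these other steps. It consists of the identity in law (\ref{eq:law}), the algebraic inequality (\ref{eq:squares}), and a telescoping argument. From probability it uses only that a centered Gaussian vector is symmetric and determined by its covariance, and one application of dominated convergence. No comparison theorem is quoted, and singular covariances need no separate treatment.

Several ingredients have earlier sources. The factorization (\ref{eq:D}) is the one behind Gordon's bilinear comparison \cite{Gordon85,Gordon88}. Four-point inequalities, and moves that involve two coordinates at a time, are the basic tools of the theory of the supermodular order \cite{Tchen,MeyerStrulovici}. The work closest in spirit is the supermodular comparison of normal vectors by Block and Sampson \cite{BlockSampson} and M\"uller and Scarsini \cite{MullerScarsini}. As we recall it, their argument changes one covariance at a time, compares bivariate conditional laws, and passes to a limit. Here no conditional Gaussian law and no bivariate comparison theorem is needed. Exchanging independent summands one by one is Lindeberg's method \cite{Lindeberg}, and removing a common summand by iteration and rescaling is the idea of R{\aa}dstr\"om's cancellation lemma \cite{Radstrom}. We do not claim any of the inequalities as new. The contribution is the proof through (\ref{eq:law}), which we have not seen elsewhere.

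The presentation has two parts. Section \ref{sec:bilinear} proves the main theorem, \cite[Theorem 1]{Stojnic}, and treats the max and minmax forms. Section \ref{sec:lift} proves the lifted comparison and the exact formula of \cite[Theorem 2]{Stojnic}.

\section{The bilinear comparison}
\label{sec:bilinear}

Let $\cX=\{x_1,\dots,x_l\}\subset\R^n$ and $\cY=\{y_1,\dots,y_l\}\subset\R^m$ be arbitrary, and write $|\cdot|$ for the Euclidean norm. Let $G\in\R^{m\times n}$, $u^{(4)}\in\R$, $u^{(2)}\in\R^m$ and $h\in\R^n$ have jointly independent standard normal entries. For $t\in[0,1]$ define a random $l\times l$ array $X_t$ by
\begin{equation}\label{eq:X}
X_t(i,j)=\sqrt{t}\,\bigl(y_j^TGx_i+|x_i||y_j|\,u^{(4)}\bigr)
+\sqrt{1-t}\,\bigl(|x_i|\,y_j^Tu^{(2)}+|y_j|\,h^Tx_i\bigr).
\end{equation}
For $\beta>0$, $s\neq0$ and $z\in\R^{l\times l}$ put
\begin{equation}\label{eq:psi}
Z(z)=\sum_{i=1}^l\Bigl(\sum_{j=1}^l e^{\beta z_{ij}}\Bigr)^{s},
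\qquad
\psi(t)=\frac{1}{\beta|s|\sqrt n}\,\E\log Z(X_t).
\end{equation}
This is the function $\psi(\cX,\cY,\beta,s,t)$ of \cite{Stojnic}.\footnote{In the displayed statement there, $\mathbf{x}^{(i_2)}$ and $\mathbf{x}^{(i)}$ stand for $\mathbf{x}^{(i_1)}$, as its proof shows. If $\beta s=0$, the normalization is undefined and $Z$ is constant, so these values are excluded without loss.} We will show that it is non-increasing.

The letters $a=(i,j)$ and $b=(p,q)$ denote positions in an array, and $e_a$ is the array with $1$ at position $a$ and $0$ elsewhere. Let $\cP$ be the set of pairs $(a,b)$ with $i<p$. It lists once each pair of positions in different rows.

Call a function $F$ on $\R^{l\times l}$ \emph{moderate} if it is continuous and $|F(z)|\le Ke^{K\|z\|_\infty}$ for some $K$. The function $\log Z$ is moderate, since $|\log Z(z)|\le(1+|s|)\log l+\beta|s|\|z\|_\infty$. Every random array below is a linear combination, with uniformly bounded coefficients, of one finite family of Gaussian variables. The values of a moderate function at these arrays are therefore dominated by a single integrable variable.

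\subsection{Comparing $\psi$ at two values of $t$}
\label{sec:proof}

\subsubsection{Writing a step in $t$ as a change of signs}

By (\ref{eq:X}),
\begin{align*}
\E X_t(a)X_t(b)={}&t\,\bigl[(x_i^Tx_p)(y_j^Ty_q)+|x_i||x_p||y_j||y_q|\bigr]\\
&+(1-t)\bigl[|x_i||x_p|\,y_j^Ty_q+|y_j||y_q|\,x_i^Tx_p\bigr].
\end{align*}
Hence $\Cov X_t=\Cov X_0+tD$, where
\begin{equation}\label{eq:D}
D_{ab}=\bigl(|x_i||x_p|-x_i^Tx_p\bigr)\bigl(|y_j||y_q|-y_j^Ty_q\bigr).
\end{equation}
We have $D_{ab}\ge0$ by Cauchy--Schwarz, and $D_{ab}=0$ when $a$ and $b$ lie in the same row.

For $(a,b)\in\cP$ take $g_{ab}\sim N(0,D_{ab}/2)$, independent of each other and of everything above, and set
\[
\eta^{+}=\sum_{(a,b)\in\cP}g_{ab}(e_a+e_b),
\qquad
\eta^{-}=\sum_{(a,b)\in\cP}g_{ab}(e_a-e_b).
\]
These arrays have the same covariances within each row. Between positions $a,b$ in different rows their covariances are $D_{ab}/2$ and $-D_{ab}/2$, respectively. Thus $\Cov\eta^+-\Cov\eta^-=D$. For $0\le t\le t+\eps\le1$ it follows that
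\begin{equation}\label{eq:law}
X_{t+\eps}+\sqrt\eps\,\eta^-\ \overset{d}{=}\ X_t+\sqrt\eps\,\eta^+,
\end{equation}
because both sides are centered Gaussian with the same covariance.

\subsubsection{Changing one sign}

Fix $(a,b)\in\cP$, an array $z$ and $r\in\R$. The function $Z$ is a sum of one term for each row. These terms are all increasing in their entries if $s>0$, and all decreasing if $s<0$. Since $a$ and $b$ affect different terms, there are numbers $\bar Z,v,w$ such that
\begin{equation}\label{eq:additive}
Z(z+\sigma re_a+\tau re_b)=\bar Z+\sigma v+\tau w\quad(\sigma,\tau=\pm1),
\qquad vw\ge0.
\end{equation}
Indeed, $v$ is half the change in the term of row $i$ as $\sigma$ goes from $-1$ to $1$, and $w$ is the analogous quantity for row $p$. Both have the sign of $sr$. Denoting the four values by $Z_{\sigma\tau}$, we get
\begin{equation}\label{eq:squares}
Z_{++}Z_{--}=\bar Z^2-(v+w)^2\ \le\ \bar Z^2-(v-w)^2=Z_{+-}Z_{-+}.
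\end{equation}
In other words, $F=\log Z$ satisfies
\begin{equation}\label{eq:four}
F\bigl(z+r(e_a+e_b)\bigr)+F\bigl(z-r(e_a+e_b)\bigr)
\le F\bigl(z+r(e_a-e_b)\bigr)+F\bigl(z-r(e_a-e_b)\bigr).
\end{equation}

\subsubsection{Putting the steps together}
\label{sec:together}

In (\ref{eq:four}) take $r=\sqrt\eps\,g_{ab}$, and let $z=W$ be a Gaussian array independent of $g_{ab}$. Since $g_{ab}$ is symmetric, the two terms on each side have equal expectations, so
\begin{equation}\label{eq:flip}
\E F\bigl(W+\sqrt\eps\,g_{ab}(e_a+e_b)\bigr)\le\E F\bigl(W+\sqrt\eps\,g_{ab}(e_a-e_b)\bigr).
\end{equation}
Turn $X_t+\sqrt\eps\,\eta^+$ into $X_t+\sqrt\eps\,\eta^-$ one sign at a time, applying (\ref{eq:flip}) with $W$ the sum of $X_t$ and all the other noise terms. With the notation $\Psi_\eps(t)=\E F(X_t+\sqrt\eps\,\eta^-)$, this and (\ref{eq:law}) give
\begin{equation}\label{eq:step}
\Psi_\eps(t+\eps)=\E F(X_t+\sqrt\eps\,\eta^+)\le\E F(X_t+\sqrt\eps\,\eta^-)=\Psi_\eps(t).
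\end{equation}
Given $0\le t_0<t_1\le1$, take $\eps=(t_1-t_0)/N$ and apply (\ref{eq:step}) $N$ times. The noise does not accumulate, and we obtain
\[
\E F(X_{t_1}+\sqrt\eps\,\eta^-)\le\E F(X_{t_0}+\sqrt\eps\,\eta^-).
\]
As $N\to\infty$, dominated convergence gives $\E F(X_{t_1})\le\E F(X_{t_0})$. This proves the main theorem.

\begin{theorem}\label{thm:main}
Let $\cX$, $\cY$ be finite sets as above, let $X_t$ be the Gaussian array (\ref{eq:X}), and let $\beta>0$ and $s\ne0$. Then $\psi$ is non-increasing on $[0,1]$. In particular,
\[
\psi(0)\ge\psi(t)\ge\psi(1),\qquad 0\le t\le 1.
\]
More generally, $t\mapsto\E F(X_t)$ is non-increasing for every moderate $F$ that satisfies (\ref{eq:four}) for all $(a,b)\in\cP$, $z\in\R^{l\times l}$ and $r\in\R$.
\end{theorem}

\begin{proof}
Section \ref{sec:together} used only that $F$ is moderate and satisfies (\ref{eq:four}). Both properties hold for $F=\log Z$, and $\psi(t)$ is a positive multiple of $\E\log Z(X_t)$.
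\end{proof}

\subsection{$\beta\to\infty$}
\label{sec:inf}

Let $M(z)=\max_i\bigl(\sign(s)\max_jz_{ij}\bigr)$. A sum of $l$ positive terms lies between its largest term and $l$ times that term, so
\begin{equation}\label{eq:limit}
\Bigl|\frac{\log Z(z)}{\beta|s|}-M(z)\Bigr|\le\Bigl(1+\frac1{|s|}\Bigr)\frac{\log l}{\beta}.
\end{equation}
Thus $\psi(t)\to\E M(X_t)/\sqrt n$. As Theorem \ref{thm:main} asks for no smoothness, we can apply it to the limit directly.

Inequality (\ref{eq:four}) is unchanged when $r$ is replaced by $-r$, so assume $sr\ge0$. The values $M_{\sigma\tau}=M(z+\sigma re_a+\tau re_b)$ have the form $\max(R,U_\sigma,V_\tau)$. Here $U_+\ge U_-$ come from the row of $a$, $V_+\ge V_-$ from the row of $b$, and $R\in[-\infty,\infty)$ from the remaining rows. Therefore
\[
M_{++}=\max(M_{+-},M_{-+}),\qquad M_{--}\le\min(M_{+-},M_{-+}),
\]
and $\chi\circ M$ satisfies (\ref{eq:four}) for every non-decreasing $\chi$.

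\begin{corollary}\label{cor:extrema}
In the setting of Theorem \ref{thm:main}, let $\chi:\R\to\R$ be continuous, non-decreasing and of at most exponential growth. Then $\E\chi(M(X_t))$ is non-increasing in $t$. So is $\mathbb{P}(M(X_t)>\lambda)$ for every $\lambda\in\R$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $\chi\circ M$. For the second claim take $\chi(\theta)=\min\{1,k(\theta-\lambda)_+\}$ and let $k\to\infty$.
\end{proof}

\subsubsection{$s>0$ -- Slepian's max comparison}

Here $M$ is the largest entry, and Corollary \ref{cor:extrema} gives
\begin{gather*}
\E\max_{i,j}X_1(i,j)\le\E\max_{i,j}X_0(i,j),\\
\mathbb{P}\bigl(\max_{i,j}X_1(i,j)>\lambda\bigr)\le\mathbb{P}\bigl(\max_{i,j}X_0(i,j)>\lambda\bigr).
\end{gather*}

\subsubsection{$s<0$ -- Gordon's minmax comparison}

Here $M(z)=-\min_i\max_jz_{ij}$, and we get
\begin{gather*}
\E\min_i\max_jX_1(i,j)\ge\E\min_i\max_jX_0(i,j),\\
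\mathbb{P}\bigl(\min_i\max_jX_1(i,j)\ge\lambda\bigr)\ge\mathbb{P}\bigl(\min_i\max_jX_0(i,j)\ge\lambda\bigr).
\end{gather*}

\section{Lifting}
\label{sec:lift}

For $c_3\in\R$, the lifted interpolating function of \cite{Stojnic} is
\[
\psi_*(t)=\E\,Z(X_t)^{c_3}.
\]
To compare its values we only need a substitute for (\ref{eq:squares}). If $\phi$ is concave on $(0,\infty)$, then $\theta\mapsto\phi(\bar Z+\theta)+\phi(\bar Z-\theta)$ is even and concave on $(-\bar Z,\bar Z)$, hence non-increasing in $|\theta|$. In (\ref{eq:additive}) we have $|v-w|\le|v+w|<\bar Z$, so
\begin{equation}\label{eq:concave}
\phi(Z_{++})+\phi(Z_{--})\le\phi(Z_{+-})+\phi(Z_{-+}).
\end{equation}

\begin{corollary}\label{cor:lift}
In the setting of Theorem \ref{thm:main}, $\E\phi(Z(X_t))$ is non-increasing in $t$ for every concave $\phi$ such that $\phi\circ Z$ is moderate. In particular, $\psi_*$ is non-increasing if $0\le c_3\le1$, and non-decreasing if $c_3\le0$ or $c_3\ge1$.
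\end{corollary}

\begin{proof}
Inequality (\ref{eq:concave}) is (\ref{eq:four}) for $F=\phi\circ Z$. Every power of $Z$ is moderate by the bound on $|\log Z|$. Take $\phi(\theta)=\theta^{c_3}$ in the first range and $\phi(\theta)=-\theta^{c_3}$ in the second.
\end{proof}

\subsection{Computing $\frac{d\psi_*}{dt}$ and $\frac{d\psi}{dt}$}

None of the comparisons above needs the value of the derivative. Theorem 2 of \cite{Stojnic} does give this value, and we recover it by recording the loss in each sign change.

Let $F=\phi\circ Z$, with $\phi$ a real power or the logarithm. Put $A_{ij}=e^{\beta z_{ij}}$ and $C_i=\sum_jA_{ij}$. For $(a,b)\in\cP$ we have $\partial_a\partial_bZ=0$, so
\begin{equation}\label{eq:mixed}
\partial_a\partial_bF=s^2\beta^2\,\phi''(Z)\,C_i^{s-1}C_p^{s-1}A_{ij}A_{pq},
\end{equation}
which is a moderate function. By the fundamental theorem of calculus, the left side of (\ref{eq:four}) minus its right side equals
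\[
r^2\int_{-1}^1\!\int_{-1}^1\partial_a\partial_bF\bigl(z+r(\mu e_a+\nu e_b)\bigr)\,d\mu\,d\nu .
\]
Fix the order in which the signs are changed. When the pair $(a,b)$ has its turn, the array in (\ref{eq:flip}) is $W=X_t+\sqrt\eps\,\zeta_{ab}$, where $\zeta_{ab}$ is the sum of the other noise terms with their current signs. It does not depend on $t$ or $\eps$. Summing over the pairs gives the exact form of (\ref{eq:step}),
\[
\Psi_\eps(t+\eps)-\Psi_\eps(t)=\eps H(t,\eps),
\]
where
\[
H(t,\eps)=\frac12\sum_{(a,b)\in\cP}\E\Bigl[g_{ab}^2\int_{-1}^1\!\int_{-1}^1
\partial_a\partial_bF\Bigl(X_t+\sqrt\eps\,\bigl(\zeta_{ab}+g_{ab}(\mu e_a+\nu e_b)\bigr)\Bigr)\,d\mu\,d\nu\Bigr].
\]
By dominated convergence $H$ is continuous on $[0,1]^2$, hence uniformly continuous. With $\eps=t/N$ we have $\Psi_\eps(t)-\Psi_\eps(0)=\eps\sum_{k=0}^{N-1}H(k\eps,\eps)$, and letting $N\to\infty$ gives
\begin{equation}\label{eq:integral}
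\E F(X_t)-\E F(X_0)=\int_0^tH(t',0)\,dt'.
\end{equation}
Finally, set
\begin{equation}\label{eq:Q}
Q(z)=\sum_{i,j,p,q=1}^l D_{(i,j)(p,q)}\,C_i^{s-1}C_p^{s-1}A_{ij}A_{pq}.
\end{equation}
This sum counts each pair in $\cP$ twice, and its terms with $i=p$ vanish. Since $g_{ab}$ is independent of $X_t$ and $\E g_{ab}^2=D_{ab}/2$, formula (\ref{eq:mixed}) yields
\begin{equation}\label{eq:H0}
H(t,0)=\sum_{(a,b)\in\cP}D_{ab}\,\E\,\partial_a\partial_bF(X_t)
=\frac{s^2\beta^2}{2}\,\E\bigl[\phi''(Z(X_t))\,Q(X_t)\bigr].
\end{equation}

\begin{theorem}\label{thm:derivative}
In the setting of Theorem \ref{thm:main}, and for every real $c_3$, the functions $\psi_*$ and $\psi$ are continuously differentiable on $[0,1]$, with
\begin{equation}\label{eq:derivatives}
\psi_*'(t)=-\frac{s^2\beta^2c_3(1-c_3)}{2}\,\E\frac{Q(X_t)}{Z(X_t)^{2-c_3}},
\qquad
\psi'(t)=-\frac{|s|\beta}{2\sqrt n}\,\E\frac{Q(X_t)}{Z(X_t)^2}.
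\end{equation}
In particular, $\psi_*(t)=\psi_*(0)+\int_0^t\psi_*'(t')\,dt'$, and likewise for $\psi$.
\end{theorem}

\begin{proof}
Use (\ref{eq:integral}) and (\ref{eq:H0}) with $\phi(\theta)=\theta^{c_3}$ and with $\phi=\log$, and recall that $H(\cdot,0)$ is continuous.
\end{proof}

These are the two derivative formulas of \cite{Stojnic}. They also decide when the comparisons are strict. By a ray we mean a set $\{\lambda x:\lambda\ge0\}$.

\begin{corollary}\label{cor:strict}
In the setting of Theorem \ref{thm:main}, if $\cX$ or $\cY$ lies in a ray, then $\psi$ and $\psi_*$ are constant. Otherwise, throughout $[0,1]$, we have $\psi'<0$, while $\psi_*'<0$ for $0<c_3<1$ and $\psi_*'>0$ for $c_3<0$ or $c_3>1$.
\end{corollary}

\begin{proof}
By (\ref{eq:D}) and the equality case of Cauchy--Schwarz, $D=0$ exactly when one of the two sets lies in a ray. In that case $Q\equiv0$. Otherwise $Q>0$ everywhere. Now apply (\ref{eq:derivatives}).
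\end{proof}

The strict signs stated in \cite[Corollary 2]{Stojnic} should therefore be read with this degenerate case excluded.

\subsection{$\beta\to\infty$}

Fix $c>0$ and let $c_3=c/\beta$. By (\ref{eq:limit}), the ratio of $Z^{c/\beta}$ to $e^{c|s|M}$ tends to $1$ uniformly as $\beta\to\infty$. Hence $\psi_*(t)\to\E e^{c|s|M(X_t)}$, which is non-increasing in $t$ by Corollary \ref{cor:extrema}. For $s=1$ this gives the lifted max comparison
\[
\E\exp\Bigl(c\max_{i,j}X_1(i,j)\Bigr)\le\E\exp\Bigl(c\max_{i,j}X_0(i,j)\Bigr).
\]
For $s=-1$ we have $M(-z)=\max_i\min_jz_{ij}$. Since $-X_t$ and $X_t$ have the same law, we get the lifted minmax comparison
\[
\E\exp\Bigl(c\max_i\min_jX_1(i,j)\Bigr)\le\E\exp\Bigl(c\max_i\min_jX_0(i,j)\Bigr).
\]

\section{Conclusion}

The fully bilinear comparison rests on two facts about rows. Increasing $t$ leaves the covariances within each row unchanged and can only raise those between rows. The function $Z$ is a sum of row terms that are all monotone in the same direction. The first fact turns a step in $t$ into a sequence of sign changes, and the second determines the effect of each change. Together they give the generic, lifted, max and minmax comparisons without differentiation. A single mixed partial derivative and a Riemann sum then give the exact rates of change.

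\begin{thebibliography}{99}

\bibitem{BlockSampson}
H.~W. Block and A.~R. Sampson.
Conditionally ordered distributions.
\emph{J. Multivariate Anal.}, 27:91--104, 1988.

\bibitem{Bosch}
D.~Bosch.
A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures.
arXiv:2612.20278, 2026.

\bibitem{Chatterjee}
S.~Chatterjee.
An error bound in the Sudakov--Fernique inequality.
arXiv:math/0510424, 2005.

\bibitem{Gordon85}
Y.~Gordon.
Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{Gordon88}
Y.~Gordon.
On Milman's inequality and random subspaces which escape through a mesh in $\R^n$.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{Kahane}
J.-P. Kahane.
Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens.
\emph{Israel J. Math.}, 55:109--110, 1986.

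\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{Lindeberg}
J.~W. Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\emph{Math. Z.}, 15:211--225, 1922.

\bibitem{MeyerStrulovici}
M.~Meyer and B.~Strulovici.
Beyond correlation: measuring interdependence through complementarities.
University of Oxford, Department of Economics Discussion Paper 655, revised 2015.

\bibitem{MullerScarsini}
A.~M\"uller and M.~Scarsini.
Some remarks on the supermodular order.
\emph{J. Multivariate Anal.}, 73:107--119, 2000.

\bibitem{Radstrom}
H.~R{\aa}dstr\"om.
An embedding theorem for spaces of convex sets.
\emph{Proc. Amer. Math. Soc.}, 3:165--169, 1952.

\bibitem{Slepian}
D.~Slepian.
The one-sided barrier problem for Gaussian noise.
\emph{Bell System Tech. J.}, 41:463--501, 1962.

\bibitem{Stojnic}
M.~Stojnic.
Fully bilinear generic and lifted random processes comparisons.
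arXiv:1612.08516, 2016.

\bibitem{StojnicMax}
M.~Stojnic.
Generic and lifted probabilistic comparisons -- max replaces minmax.
arXiv:1612.08506, 2016.

\bibitem{StojnicFull}
M.~Stojnic.
Fully lifted interpolating comparisons of bilinearly indexed random processes.
arXiv:2311.18092, 2023.

\bibitem{Tchen}
A.~H. Tchen.
Inequalities for distributions with given marginals.
\emph{Ann. Probab.}, 8:814--827, 1980.

\end{thebibliography}

\end{document}
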